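\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Nash}{\mathit{Nash}}
\newcommand{\USW}{\mathit{USW}}
\newcommand{\ESW}{\mathit{ESW}}

\title{Nash Welfare and Facility Location via One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single facility is to be placed in $[0,1]$ for $n\geq 2$ agents, each with utility one minus her distance from it. Lam, Aziz and Walsh proved that the location maximizing the product of the utilities is both fair and efficient: it satisfies Unanimous Fair Share, its egalitarian approximation ratio is $\frac n2$, and its utilitarian ratio is at most $2$. We derive all three guarantees from one first-order inequality, in a few lines each. The same argument gives the exact utilitarian ratio for every $n$. Its supremum over $n$ is $\frac{1+\sqrt2}{2}$, which closes the gap left in their paper. We also give short proofs of their results on computing this location approximately and on approximating the Nash welfare by deterministic strategy-proof mechanisms.
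\end{abstract}

\section{Introduction}
Suppose that the residents of a street must agree on a site for a shared facility, and that each wants it close to home. The median site maximizes their total utility, but it can leave almost half of them with nothing. The midpoint of the two outermost residents protects the worst off, but it ignores everyone in between. A third option is the Nash solution, which maximizes the product of the utilities.

\citet{LAW23} call this mechanism \textsc{NashFL} and show that it is a real compromise between the other two. Their central result, spread over their Theorems 4, 5 and 8, is the following three-part guarantee, which we call the \emph{main theorem}.
\begin{quote}
For $n\geq2$ agents in $[0,1]$ with utility one minus distance, \textsc{NashFL} has egalitarian approximation ratio exactly $\frac n2$, has utilitarian approximation ratio at most $2$, and gives utility at least $\frac kn$ to each of any $k$ agents who share a location.
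\end{quote}

Their proof moves agents until only two locations are occupied. To control the facility during these moves, it uses five auxiliary results: single-peakedness, invariance under translation, monotonicity in each agent's location, a Lipschitz bound, and a three-case formula for profiles with two locations. The utilitarian part then needs a further transformation of the profile in three stages.

\paragraph{Contributions}
We prove the main theorem without moving any agent and without any of the five auxiliary results. A small step of the facility to the right cannot increase the Nash welfare, and this gives an inequality (Lemma~\ref{lem:balance}). Rearranging the inequality yields the egalitarian and fairness guarantees, and one use of Cauchy--Schwarz yields the utilitarian guarantee. The whole proof consists of Lemmas~\ref{lem:balance} and~\ref{lem:group}, Example~\ref{ex:ends} and Theorems~\ref{thm:egal}--\ref{thm:ufs}.

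The shorter proof is also sharper. Lam et al.\ place the worst utilitarian ratio over all $n$ between $\frac{1+\sqrt2}{2}$ and $2$, and leave its value open. We find the ratio for each $n$ and show that their lower bound is the true value. Table~\ref{tab:summary} compares the results. Separately, we give short proofs of their other headline results, on computation (Theorem~\ref{thm:comp}) and on strategy-proof approximation of the Nash welfare (Section~\ref{sec:sp}). The proof of the main theorem does not use these.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Property of \textsc{NashFL} & \citet{LAW23} & This paper\\
\midrule
Egalitarian ratio & $\frac n2$ & $\frac n2$ (Theorem~\ref{thm:egal})\\[2pt]
Utilitarian ratio, supremum over $n$ & in $[\frac{1+\sqrt2}{2},2]$ & $\frac{1+\sqrt2}{2}$ (Theorem~\ref{thm:util})\\[2pt]
Unanimous Fair Share & yes & yes (Theorem~\ref{thm:ufs})\\
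\bottomrule
\end{tabular}
\caption{Guarantees for one facility and $n\geq2$ agents in $[0,1]$.}
\label{tab:summary}
\end{table}

\section{Related Work}
The product of utilities goes back to the bargaining solution of \citet{Nash50}, and \citet{Mou03} discusses it for a facility on a line. The closest work to ours is that of \citet{LAW23}. The statements we reprove are theirs, as are the profiles showing that our upper bounds are tight. \citet{ALLW21} show that \textsc{NashFL} satisfies an axiom stronger than Unanimous Fair Share. They also determine the best utilitarian ratio compatible with Unanimous Fair Share, and attain it with the Uniform Phantom mechanism. That ratio is the one we obtain here for \textsc{NashFL}. \citet{VGJG25} study structural properties of a broad class of welfare functions for facility location, and \citet{Wal25} gives further bounds on the Nash welfare of strategy-proof mechanisms.

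Reasoning from first-order conditions is a standard way to study Nash welfare. For concave utilities, a Nash optimum $y$ satisfies the proportional fairness inequality $\sum_i u_i(z)/u_i(y)\leq n$ for every outcome $z$ \citep{Kel97,EFS24}, and \citet{BFT11} use it to bound the loss in total utility. Fair share guarantees are well-known consequences of this inequality, so we claim no new idea for that part of the main theorem. In budget division, \citet{ABM19} prove such guarantees for the Nash rule, and \citet{TWZ20} study its egalitarian welfare. Passing from a sum of reciprocal utilities to a sum of utilities, as we do below, is familiar from the average fair share property in that literature. Our addition is specific to the line: we measure everything against the utility of an outermost agent, which also limits how far the facility can move away from her. This is what makes both ratios exact.

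\section{Preliminaries}
There are $n\geq 2$ agents with locations $0\leq x_1\leq\dots\leq x_n\leq 1$, and we write $d=x_n-x_1$. A facility at $z\in[0,1]$ gives agent $i$ the utility $u_i(z)=1-|z-x_i|\in[0,1]$. The utilitarian, egalitarian and Nash welfare of $z$ are
\[
\USW(z)=\sum_i u_i(z),\qquad \ESW(z)=\min_i u_i(z),\qquad \Nash(z)=\prod_i u_i(z).
\]
A (deterministic) mechanism $f$ maps each profile $\mathbf x$ of locations to a point of $[0,1]$. For a given $n$, its \emph{approximation ratio} for a welfare measure $W$ is the supremum over profiles of $\max_z W(z)/W(f(\mathbf x))$.

\textsc{NashFL} returns a maximizer of $\Nash$, which exists by continuity. Throughout, $y$ denotes any such maximizer and $v_i=u_i(y)$. The reflection $z\mapsto 1-z$, applied to the agents and the facility together, preserves all utilities. We may therefore exchange left and right in any argument.

\section{The Nash Solution: An Inequality and Computation}
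We split the agents into $L=\{i:x_i\leq y\}$ and $R=\{i:x_i>y\}$. Our first lemma says that the agents in $R$ cannot be too badly off compared with the leftmost agent.

\begin{lemma}\label{lem:balance}
Every $v_i$ is positive, agent $1$ is in $L$, and
\begin{equation}\label{eq:balance}
\sum_{i\in R}\frac1{v_i}\leq\frac{|L|}{v_1}.
\end{equation}
\end{lemma}
\begin{proof}
Positivity follows from $\Nash(y)\geq\Nash(\frac12)\geq 2^{-n}$. If $R$ is empty, there is nothing more to prove. Otherwise $y<1$, and the right derivative of $\log\Nash$ at the maximizer $y$ is
\[
\sum_{i\in R}\frac1{v_i}-\sum_{i\in L}\frac1{v_i}\leq 0.
\]
Hence $L$ is nonempty, so it contains agent $1$. As $v_i\geq v_1$ for all $i\in L$, we obtain \eqref{eq:balance}.
\end{proof}

Keeping only the terms of \eqref{eq:balance} that belong to one location gives a bound on individual utilities.

\begin{lemma}\label{lem:group}
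If $k$ agents are located at $x_j\neq y$, then $v_j\geq\frac kn(2-d)$. Moreover, every agent has utility at least $\frac{2-d}{n}$.
\end{lemma}
\begin{proof}
By reflection, assume $x_j>y$. The $k$ agents are in $R$, so \eqref{eq:balance} gives $k/v_j\leq(n-k)/v_1$. Rearranging, and using $x_1\leq y<x_j$,
\[
nv_j\geq k(v_1+v_j)=k\bigl(2-(x_j-x_1)\bigr)\geq k(2-d).
\]
For the second claim, take $k=1$, and note that an agent located at $y$ has utility $1\geq\frac2n$.
\end{proof}

One family of profiles will show that both approximation ratios are tight.

\begin{example}\label{ex:ends}
For $1\leq r\leq n$, place $r$ agents at $1$ and $n-r$ agents at $0$. Then $\Nash(z)=z^r(1-z)^{n-r}$, whose only maximizer is $y=\frac rn$. The agents at $1$ receive $\frac rn$ each, and those at $0$ receive $\frac{n-r}{n}$ each.
\end{example}

The derivative in Lemma~\ref{lem:balance} also tells us how to find $y$. The next result contains Theorems 2 and 3 of \citet{LAW23}, with a bisection in place of their $n-1$ convex programs. It is not needed in later sections.

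\begin{theorem}\label{thm:comp}
The function $\Nash$ is single-peaked, so $y$ is unique. Given rational locations and $\epsilon\in(0,1)$, a point $\hat y$ with $|\hat y-y|\leq\epsilon$ and $\Nash(\hat y)\geq(1-\epsilon)\Nash(y)\geq\Nash(y)-\epsilon$ can be found in time polynomial in the input size and $\log\frac1\epsilon$.
\end{theorem}
\begin{proof}
On $(0,1)$, each $\log u_i(z)=\min\{\log(1-z+x_i),\log(1+z-x_i)\}$ is strictly concave, and hence so is $\log\Nash$. As $\Nash$ is continuous on $[0,1]$, it strictly increases up to $y$ and strictly decreases afterwards. By concavity, a point $z\in(0,1)$ satisfies $z<y$ exactly when the right derivative
\[
\sum_{i:\,x_i>z}\frac1{u_i(z)}-\sum_{i:\,x_i\leq z}\frac1{u_i(z)}
\]
is positive. For rational $z$ this sum can be evaluated exactly in polynomial time, so $\lceil\log_2(n^2/\epsilon)\rceil$ bisection steps find $\hat y$ within $\epsilon/n^2$ of $y$. Lemma~\ref{lem:group} gives $v_i\geq\frac1n$, and so $u_i(\hat y)\geq(1-\frac\epsilon n)v_i$. Multiplying over $i$ and using $(1-\frac\epsilon n)^n\geq1-\epsilon$ completes the proof.
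\end{proof}

\section{Approximation of Welfare Measures}
We now compare the Nash solution with the egalitarian and utilitarian optima.

\subsection{Egalitarian Social Welfare}
\begin{theorem}\label{thm:egal}
The egalitarian approximation ratio of \textsc{NashFL} is exactly $\frac n2$.
\end{theorem}
\begin{proof}
Every location $z$ satisfies $2\,\ESW(z)\leq u_1(z)+u_n(z)\leq 2-d$, while $\ESW(y)\geq\frac{2-d}{n}$ by Lemma~\ref{lem:group}. So the ratio is at most $\frac n2$. Example~\ref{ex:ends} with $r=1$ attains it, since there $\ESW(y)=\frac1n$ and $\ESW(\frac12)=\frac12$.
\end{proof}

\subsection{Utilitarian Social Welfare}
The factor $2$ in the main theorem takes one line. By the AM--GM inequality,
\[
\tfrac1n\USW(y)\geq\Nash(y)^{1/n}\geq\Nash(\tfrac12)^{1/n}\geq\tfrac12,
\]
and no location has total utility above $n$. This also proves $\USW(y)\geq\frac n2$, which is Lemma 7 of \citet{LAW23}. Inequality \eqref{eq:balance} gives the exact ratio.

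\begin{theorem}\label{thm:util}
The utilitarian approximation ratio of \textsc{NashFL} is exactly
\[
\rho_n=\max_{r\in\{1,\dots,n\}}\frac{nr}{r^2+(n-r)^2}.
\]
Moreover, $\rho_n\leq\frac{1+\sqrt2}{2}\approx1.207$, and $\rho_n\to\frac{1+\sqrt2}{2}$ as $n\to\infty$.
\end{theorem}
\begin{proof}
Consider any location $z\neq y$. By reflection, assume $z=y+t$ with $t>0$. Let $\ell=|L|\geq1$ and $r=|R|$. In passing from $y$ to $z$, each agent in $L$ loses exactly $t$ and each agent in $R$ gains at most $t$, so $\USW(z)-\USW(y)\leq(r-\ell)t$. As $\rho_n\geq1$, we may assume $r>\ell$. Agent $1$ cannot lose more than she has, so $t\leq v_1$ and
\[
\USW(z)-\USW(y)\leq(r-\ell)\,v_1.
\]
On the other hand, Cauchy--Schwarz and \eqref{eq:balance} give
\[
\USW(y)=\sum_{i\in L}v_i+\sum_{i\in R}v_i
\geq\ell v_1+\frac{r^2}{\sum_{i\in R}1/v_i}
\geq\frac{\ell^2+r^2}{\ell}\,v_1.
\]
Dividing, we obtain
\[
\frac{\USW(z)}{\USW(y)}\leq1+\frac{\ell(r-\ell)}{\ell^2+r^2}=\frac{nr}{\ell^2+r^2}\leq\rho_n.
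\]
Example~\ref{ex:ends} has $\USW(1)=r$ and $\USW(y)=\frac{r^2+(n-r)^2}{n}$, so $\rho_n$ is attained.

Finally, with $p=\frac rn$, the fraction defining $\rho_n$ equals $1/(2p+\frac1p-2)$. Since $2p+\frac1p\geq2\sqrt2$, this is at most $\frac{1+\sqrt2}{2}$, and it tends to that value as $p\to\frac1{\sqrt2}$.
\end{proof}

\section{Fairness of the Nash Solution}
The remaining part of the main theorem says that a group's guarantee grows with its size.

\begin{definition}
A mechanism satisfies \emph{Unanimous Fair Share} if, whenever $k$ agents share a location, each of them receives utility at least $\frac kn$.
\end{definition}

\begin{theorem}\label{thm:ufs}
Unanimous Fair Share holds for \textsc{NashFL}.
\end{theorem}
\begin{proof}
If the $k$ agents are at $y$, they receive utility $1$. Otherwise Lemma~\ref{lem:group} gives each of them at least $\frac kn(2-d)\geq\frac kn$.
\end{proof}

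This completes the proof of the main theorem. It also shows that \textsc{NashFL} matches the lower bound of \citet{ALLW21}, whose short proof we include.

\begin{corollary}
No mechanism satisfying Unanimous Fair Share has a smaller utilitarian approximation ratio than \textsc{NashFL}.
\end{corollary}
\begin{proof}
In Example~\ref{ex:ends}, the axiom requires $z\geq\frac rn$ and $1-z\geq\frac{n-r}{n}$. So the mechanism agrees with \textsc{NashFL} on these profiles, one of which has ratio $\rho_n$.
\end{proof}

\section{Strategic Aspects}\label{sec:sp}
We call a mechanism \emph{strategy-proof} if a false report never brings the facility closer to the agent who makes it. This section reproves Theorems 9 and 10 of \citet{LAW23}, independently of the preceding results.

For the lower bound, we apply to two groups the argument that \citet{PT13} use for the maximum cost. For two agents and anonymous, Pareto optimal mechanisms, the constant below appears in geometric-mean form in \citet[Theorem 12]{Wal25}.

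\begin{theorem}\label{thm:lower}
For $n=2k$ agents, every deterministic strategy-proof mechanism has approximation ratio at least $(\frac98)^k$ for Nash welfare. In particular, no such mechanism has a ratio bounded independently of $n$.
\end{theorem}
\begin{proof}
Let $a$ be the output when $k$ agents are at $0$ and $k$ are at $1$. By reflection, assume $a\geq\frac12$. Move the agents at $1$ to $a$, one at a time. The output stays at $a$ after each move, since otherwise the agent just moved would gain by reporting $1$. In the final profile, $\Nash(a)=(1-a)^k$ and $\Nash(\frac a2)=(1-\frac a2)^{2k}$. The ratio is infinite if $a=1$, and otherwise it is at least $\bigl(1+\frac{a^2}{4(1-a)}\bigr)^k\geq(\frac98)^k$.
\end{proof}

The \textsc{MidOrNearest} mechanism returns the point $m$ of $[x_1,x_n]$ nearest to $\frac12$, that is, the median of $x_1$, $\frac12$ and $x_n$. It is one of the generalized median rules of \citet{Mou80}, but we do not need that theory.

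\begin{theorem}\label{thm:mon}
\textsc{MidOrNearest} is anonymous, Pareto optimal and strategy-proof. For $n\geq3$, its approximation ratio for Nash welfare is exactly $2^{n-2}$.
\end{theorem}
\begin{proof}
The output does not depend on the agents' names, and any move from $m$ hurts agent $1$ or agent $n$. This gives the first two properties. If $x_i<m$, then $\frac12\geq m$ and some other agent is located at $x_n\geq m$, so no report of agent $i$ brings the output below $m$. The case $x_i>m$ is symmetric, so the mechanism is strategy-proof.

For each $i$, the point $m$ lies between $x_i$ and $\frac12$, so $\frac12\leq u_i(m)\leq1$. Consider any location $z$, and by reflection assume $z=m+t$ with $0\leq t\leq 1$. Agent $1$ loses $t$, so $u_1(z)/u_1(m)\leq1-t$. For every other agent, $u_i(z)/u_i(m)$ is at most $1+2t$ and also at most $2$. Using the first bound for agents $2$ and $3$ and the second for the rest,
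\[
\frac{\Nash(z)}{\Nash(m)}\leq(1-t)(1+2t)^2\,2^{n-3}\leq2^{n-2}.
\]
The last step is AM--GM: the numbers $4-4t$, $1+2t$ and $1+2t$ have mean $2$, so their product is at most $8$. With $n-1$ agents at $0$ and one at $\frac12$, we have $\Nash(m)=2^{1-n}$ and $\Nash(0)=\frac12$, so the bound is attained.
\end{proof}

\section{Discussion and Future Work}
For one facility in $[0,1]$ with utility one minus distance, the fairness and efficiency guarantees of the Nash solution all follow from inequality \eqref{eq:balance}. There is no need to know how the solution responds when agents move. The inequality also shows that, in the worst case, \textsc{NashFL} gives up no more total utility than Unanimous Fair Share forces it to.

The proof relies on the fact that a small move along a line changes every utility at the same rate, up to sign. In the plane the rates differ between agents, and with several facilities a small move leaves some agents unaffected. It would be interesting to find the exact ratios in those settings. On the line, Theorems~\ref{thm:lower} and~\ref{thm:mon} place the best deterministic strategy-proof ratio for Nash welfare between $(\frac98)^{n/2}$ and $2^{n-2}$ for even $n\geq4$. We have not determined the correct base of the exponential.

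\end{document}
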